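# A short proof of the local convergence of the Gauss-Newton method with approximate projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Gonçalves and Menezes on the local convergence of the Gauss-Newton method with approximate projections. The theorem concerns convex-constrained nonlinear least squares problems in Hilbert spaces. It assumes a stationary point at which the derivative is injective with closed image, a majorant condition, and a smallness condition on the residual and the projection tolerances. Our proof compares the inequality that defines the new iterate with the stationarity condition, and needs no perturbation theory for projections or Moore-Penrose inverses. It also yields a weaker smallness condition, a radius of convergence at least as large, and error constants that are no larger.

**Keywords:** Constrained nonlinear least squares; Gauss-Newton method; approximate projection; majorant condition; local convergence.

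## 1 Introduction

We consider the problem

$$\min_{x\in C}\ \tfrac12\|F(x)\|^2. \tag{1}$$

Here $\mathbb X\neq\{0\}$ and $\mathbb Y$ are real or complex Hilbert spaces, $C$ is a nonempty closed convex subset of an open set $\Omega\subseteq\mathbb X$, and $F:\Omega\to\mathbb Y$ is continuously differentiable, with derivatives of closed image.

For unconstrained problems, the local theory of the Gauss-Newton method is classical [3, Section 10.2]. Ferreira, Gonçalves and Oliveira [4] developed it under a majorant condition, which covers both Lipschitz and Smale-type hypotheses. Salzo and Villa [7] allowed constraints, and more generally convex penalties, by following the Gauss-Newton step with a proximal step in the metric of $F'(x_k)^*F'(x_k)$. Bouza Allende and Gonçalves [1] analyzed that scheme under a majorant condition. Gonçalves and Menezes [5] then allowed the projection onto $C$ to be inexact. Their main result, [5, Theorem 3], gives an explicit ball of convergence and an error estimate.

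The analyses in [1, 5, 7] treat the step and the projection separately. They therefore have to control how the projection varies with its argument and its metric, and how $F'(x)^\dagger$ varies with $x$. In [5] this takes two lemmas on projections, two propositions on scalar functions and three further lemmas. One of these lemmas is taken over from [4], where it rests on the Stewart-Wedin perturbation bound for the Moore-Penrose inverse.

Our goal is to prove [5, Theorem 3], in full generality and with its original constants, without this apparatus. We test the inequality defining $x_{k+1}$ at the stationary point $x_*$, and we test the stationarity condition at $x_{k+1}$. The unprojected step drops out, and what remains is a scalar quadratic inequality for $\|F'(x_k)(x_{k+1}-x_*)\|$. Solving it gives the only lemma of the paper. Under the same regularity hypotheses, this lemma also gives a sharper theorem. For exact projections, its smallness condition does not involve the condition number of $F'(x_*)$, and the threshold in it cannot be raised.

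The ingredients are known. Comparing the variational inequalities of an iterate and of a solution is a standard device in the study of linear approximation methods; see Pang and Chan [6]. It appears in [5, 7] too, but there it is applied to pairs of projections. We handle the residual term as Dennis and Schnabel do in the unconstrained case [3, Theorem 10.2.1], where the corresponding threshold already occurs. The convexity inequality and the bound on the linearization error used below are those of [4]. Our contribution is to combine these ideas into a direct argument for the constrained, inexact method.

Section 2 fixes notation and recalls three elementary facts. Section 3 states the method, the theorem of [5] and its sharper form, followed by a corollary and an example. Both theorems are proved in Subsection 3.1.

## 2 Notation and preliminary results

We write $B(x,r)$ for an open ball and set $\sigma(x):=\|x-x_*\|$. In complex spaces, $\langle\cdot,\cdot\rangle$ denotes the real part of the inner product. For $H=J^*J$, put $\langle v,z\rangle_H:=\langle Hv,z\rangle$, so that $\|v\|_H=\|Jv\|$. The symbol $D^+$ denotes the right derivative. We use the following textbook facts, in which $J:\mathbb X\to\mathbb Y$ is a bounded linear operator.

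**(P1)** If $J$ is injective with closed image, its Moore-Penrose inverse is bounded and satisfies $J^\dagger J=I$. Hence $\|v\|\le\|J^\dagger\|\,\|Jv\|$ for all $v$.

**(P2)** If $\|Jv\|\ge m\|v\|$ for some $m>0$ and all $v$, then $H=J^*J$ is invertible and $\|\cdot\|_H$ is an equivalent Hilbert norm. By the projection theorem, for each $y\in\mathbb X$ there is $p\in C$ with $\langle y-p,z-p\rangle_H\le0$ for all $z\in C$.

**(P3)** If $\varphi:[0,R)\to\mathbb R$ is convex, $0\le s\le t<R$, $t>0$ and $\tau\in[0,1]$, then

$$\varphi(s)-\varphi(\tau s)\le \frac st\,[\varphi(t)-\varphi(\tau t)]. \tag{2}$$

Indeed, the slope of $\varphi$ over $[\tau s,s]$ is at most its slope over $[\tau t,t]$, and both sides of (2) vanish if $s=0$ or $\tau=1$.

## 3 The method and its local convergence

The method of [5] is the following.

---

**Gauss-Newton method with approximate projections (GNM-AP)**

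**Step 0.** Choose $x_0\in C$ and $\{\theta_k\}\subset[0,\infty)$. Set $k=0$.

**Step 1.** With $H_k:=F'(x_k)^*F'(x_k)$, find $y_k$ from

$$H_k(y_k-x_k)=-F'(x_k)^*F(x_k). \tag{3}$$

**Step 2.** Choose any $x_{k+1}\in C$ satisfying

$$\langle y_k-x_{k+1},\,z-x_{k+1}\rangle_{H_k}\le\theta_k^2\|x_{k+1}-x_k\|_{H_k}^2\qquad\text{for all } z\in C. \tag{4}$$

**Step 3.** Stop if $x_{k+1}=x_k$. Otherwise increase $k$ by one and return to Step 1.

---

If the method stops, we extend $\{x_k\}$ as a constant sequence. The following assumptions are in force from now on.

**(A1)** The point $x_*\in C$ satisfies $\langle F'(x_*)^*F(x_*),z-x_*\rangle\ge0$ for all $z\in C$, and $F'(x_*)$ is injective.

**(A2)** There is $\bar\theta\in[0,1)$ such that $\theta_k\le\bar\theta$ for all $k$.

Fix $R\in(0,\infty]$ and let

$$c:=\|F(x_*)\|,\quad \beta:=\|F'(x_*)^\dagger\|,\quad \kappa:=\beta\|F'(x_*)\|,\quad \delta:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}.$$

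Then $\delta>0$ because $\Omega$ is open, and $\kappa\ge1$ by (P1).

**Theorem 1** (Gonçalves and Menezes [5, Theorem 3]). *Let $f:[0,R)\to\mathbb R$ be continuously differentiable, with*

$$\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\sigma(x))-f'(\tau\sigma(x)) \tag{5}$$

*for all $x\in B(x_*,\delta)$ and $\tau\in[0,1]$. Assume that*

**h1)** *$f(0)=0$ and $f'(0)=-1$;*

**h2)** *$f'$ is convex and strictly increasing;*

**h3)** *$c\beta((1+\sqrt2)\kappa+1)D^+f'(0)+\kappa\bar\theta<1-\bar\theta$.*

*Define $\nu:=\sup\{t\in[0,R):f'(t)<0\}$ and, for $t\in(0,\nu)$,*

$$Q(t):=\frac{[f'(t)+1+\kappa]\big[(1-\bar\theta)tf'(t)-f(t)+c\beta(1+\sqrt2)(f'(t)+1)\big]+c\beta[f'(t)+1]}{(1-\bar\theta)\,t\,[f'(t)]^2}.$$

*Then $\nu$, $\rho:=\sup\{t\in(0,\nu):Q(t)<1\}$ and $r:=\min\{\rho,\delta\}$ are positive. For every $x_0\in C\cap B(x_*,r)\setminus\{x_*\}$, GNM-AP is well defined, and its iterates stay in $C\cap B(x_*,r)$ and converge to $x_*$. Moreover,*

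$$\sigma(x_{k+1})<\sigma(x_k)\qquad\text{whenever } x_k\ne x_*, \tag{6}$$

*and, with $t_0:=\sigma(x_0)$, for all $k\ge0$,*

$$\begin{aligned}\sigma(x_{k+1})\le{}&\frac{[f'(t_0)+1+\kappa]\,[t_0f'(t_0)-f(t_0)]}{(1-\theta_k)[t_0f'(t_0)]^2}\,\sigma(x_k)^2\\[2pt]&+\frac{\big[(1+\sqrt2)c\beta[f'(t_0)+1]-\theta_kt_0f'(t_0)\big][f'(t_0)+1+\kappa]+c\beta[f'(t_0)+1]}{(1-\theta_k)\,t_0\,[f'(t_0)]^2}\,\sigma(x_k).\end{aligned} \tag{7}$$

**Remark 1.** The proviso $x_k\neq x_*$ in (6) is left implicit in [5]. It is needed because the method can reach $x_*$ exactly, for instance when $F$ is the identity and $C=\mathbb X$, and then (6) would read $0<0$.

Our argument produces simpler coefficients than those in (7). For $t\in(0,\nu)$, set

$$a(t):=\frac{tf'(t)-f(t)}{t^2|f'(t)|},\qquad b(t):=\frac{c\beta[f'(t)+1]}{t[f'(t)]^2},\qquad d(t):=\frac{f'(t)+1+\kappa}{|f'(t)|}. \tag{8}$$

**Theorem 2.** *Let $f$ be as in Theorem 1, but replace **h3** by*

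**h3′)** *$c\beta D^+f'(0)+\kappa\bar\theta<1-\bar\theta$.*

*Put $q(t):=[t\,a(t)+b(t)+\bar\theta d(t)]/(1-\bar\theta)$. Then $\rho_*:=\sup\{t\in(0,\nu):q(t)<1\}$ and $r_*:=\min\{\rho_*,\delta\}$ are positive. For every $x_0\in C\cap B(x_*,r_*)\setminus\{x_*\}$, GNM-AP is well defined and there is $\lambda\in[0,1)$ such that, for all $k\geq0$,*

$$\sigma(x_{k+1})\le\lambda\,\sigma(x_k) \tag{9}$$

*and*

$$(1-\theta_k)\,\sigma(x_{k+1})\le a(t_0)\,\sigma(x_k)^2+[b(t_0)+\theta_kd(t_0)]\,\sigma(x_k),\qquad t_0:=\sigma(x_0). \tag{10}$$

Before the proofs, we illustrate the gain in the Lipschitz case. The corollary and the example are not used later.

**Corollary 3.** *Let $L>0$ satisfy $c\beta L+\kappa\bar\theta<1-\bar\theta$ and*

$$\beta\|F'(x)-F'(x_*+\tau(x-x_*))\|\le L(1-\tau)\sigma(x),\qquad x\in B(x_*,\delta),\ \tau\in[0,1].$$

*Then the conclusions of Theorem 2 hold with $f(t)=Lt^2/2-t$ and*

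$$r_*=\min\left\{\frac{6-\mu-\sqrt{\mu^2+24c\beta L}}{6L},\ \delta\right\},\qquad \mu:=1+2\bar\theta(1+\kappa).$$

*Proof.* This $f$ satisfies (5), **h1**, **h2** and **h3′**. With $m=1-Lt$ we have $t\,a(t)=(1-m)/(2m)$, $b(t)=c\beta L/m^2$ and $d(t)=(1+\kappa-m)/m$. Thus $q(t)<1$ is equivalent to $3m^2-\mu m-2c\beta L>0$, which gives the stated radius. □

For $c=\bar\theta=0$, the first entry of this minimum is $2/(3L)$, the radius obtained without constraints in [4]. The corresponding entry in [5, Corollary 5] is $\big(4+\kappa-\sqrt{(4+\kappa)^2-8}\big)/(2L)$, which is smaller and tends to zero as $\kappa\to\infty$.

**Example 1.** As in [5, Example 2], which is adapted from [2], let $F(x)=(x,x^2+\alpha)$, $C=[-2,2]$ and $x_*=0$. Take $\bar\theta=0$. Here $\beta=\kappa=1$, $c=|\alpha|$ and $L=2$. Condition **h3** requires $|\alpha|<1/(4+2\sqrt2)$, whereas **h3′** requires only $2|\alpha|<1$. For small $x_k$ the iteration is

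$$x_{k+1}=\frac{2(x_k^2-\alpha)}{1+4x_k^2}\,x_k.$$

If $2|\alpha|>1$, every sufficiently small nonzero $x_k$ therefore moves away from $x_*$. So for exact projections, the threshold $1$ in **h3′** cannot be replaced by a larger number.

### 3.1 Proof of Theorems 1 and 2

By **h1**, **h2** and the continuity of $f'$, we have $\nu>0$ and $-1<f'<0$ on $(0,\nu)$. Also $tf'(t)\ge f(t)$, since $f'$ increases and $f(0)=0$. Hence $a\ge0$, $b\ge0$ and $d\ge1$ on $(0,\nu)$. From (8) and **h1**,

$$t\,a(t)\to0,\qquad b(t)\to c\beta D^+f'(0),\qquad d(t)\to\kappa\qquad\text{as } t\downarrow0, \tag{11}$$

where $D^+f'(0)$ is finite and nonnegative by **h2**.

**Lemma 4.** *Assume (5), **h1** and **h2**. Let $t\in(0,\nu)$ and let $x_k\in C\cap B(x_*,\delta)$ satisfy $\sigma(x_k)\le t$. Then Steps 1 and 2 can be carried out, and every $x_{k+1}$ allowed by Step 2 satisfies*

$$(1-\theta_k)\,\sigma(x_{k+1})\le a(t)\,\sigma(x_k)^2+[b(t)+\theta_kd(t)]\,\sigma(x_k). \tag{12}$$

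*Proof.* Replacing $F$ by $\beta F$ changes neither the method, nor the hypotheses, nor $\kappa$ and the product $c\beta$. We may therefore assume $\beta=1$. Write

$$J=F'(x_k),\quad J_*=F'(x_*),\quad h=x_k-x_*,\quad s=\|h\|,\quad m=|f'(t)|,$$

and abbreviate $a(t),b(t),d(t),\theta_k$ to $a,b,d,\theta$.

*Bounds from the majorant.* By (5) and (2) with $\varphi=f'$,

$$\|J-F'(x_*+\tau h)\|\le\frac st\,[f'(t)-f'(\tau t)],\qquad\tau\in[0,1]. \tag{13}$$

The choice $\tau=0$ gives $\|J-J_*\|\le(1-m)s/t\le1-m$. Since $\|v\|\le\|J_*v\|\le\kappa\|v\|$ by (P1), and $\kappa+1-m=md$, it follows that

$$m\|v\|\le\|Jv\|\le md\,\|v\|,\qquad v\in\mathbb X. \tag{14}$$

By (P2), equation (3) has a unique solution $y_k$, and the exact projection of $y_k$ satisfies (4). So Steps 1 and 2 can be carried out. Next, let

$$E:=F(x_*)-F(x_k)+Jh=\int_0^1[J-F'(x_*+\tau h)]h\,d\tau .$$

Integrating (13) gives $\|E\|\le s^2[tf'(t)-f(t)]/t^2=mas^2$. Together with the bound on $\|J-J_*\|$, this yields

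$$\eta:=\|E\|+\frac cm\|J-J_*\|\le m(as^2+bs). \tag{15}$$

*Comparison of the two inequalities.* Let $g=x_{k+1}-x_*$, so that $x_{k+1}-x_k=g-h$. Take $z=x_*$ in (4) and eliminate $y_k$ by (3). Take $z=x_{k+1}$ in (A1). The results are

$$\langle F(x_k)+J(g-h),\,Jg\rangle\le\theta^2\|J(g-h)\|^2,\qquad \langle F(x_*),J_*g\rangle\ge0 .$$

Substituting $F(x_k)-Jh=F(x_*)-E$ in the first inequality and subtracting the second, we get

$$\|Jg\|^2\le\langle E,Jg\rangle+\langle F(x_*),(J_*-J)g\rangle+\theta^2\|J(g-h)\|^2 .$$

Put $u=\|Jg\|$ and $\zeta=\theta(u+\|Jh\|)$. Since $\|g\|\le u/m$ by (14), the Cauchy-Schwarz and triangle inequalities give

$$u^2\le\eta u+\zeta^2 .$$

Hence $u\le\eta+\zeta$, for otherwise both $u$ and $u-\eta$ would exceed $\zeta\geq0$, and then $u(u-\eta)>\zeta^2$. Using (14) and (15), we conclude that

$$(1-\theta)\,m\|g\|\le(1-\theta)u\le\eta+\theta\|Jh\|\le m(as^2+bs+\theta ds).$$

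Division by $m$ gives (12). □

**Proof of Theorem 2.** By (11) and **h3′**, $\lim_{t\downarrow0}q(t)<1$, so $\rho_*>0$ and $r_*>0$. Since $t_0<\rho_*$, there is $T\in(t_0,\nu)$ with $\lambda:=q(T)<1$.

Suppose that $x_k\in C$ and $\sigma(x_k)\le t_0$, as holds for $k=0$. Lemma 4 with $t=T$ shows that $x_{k+1}\in C$ exists. Because $\sigma(x_k)\le T$ and $\theta_k\le\bar\theta$, it also gives $\sigma(x_{k+1})\le q(T)\sigma(x_k)\le t_0$. By induction, the method is well defined and (9) holds. In particular, it can stop only at $x_*$. Lemma 4 with $t=t_0$ gives (10). □

**Proof of Theorem 1.** Set

$$\hat a:=d\,a\ \ge\ a,\qquad \hat b:=\big[(1+\sqrt2)(f'+1+\kappa)+1\big]\,b\ \ge\ b.$$

Substituting (8) shows that

$$Q(t)=\frac{t\,\hat a(t)+\hat b(t)+\bar\theta d(t)}{1-\bar\theta}\ \ge\ q(t),$$

and that (7) is exactly (10) with $\hat a,\hat b$ in place of $a,b$. By (11), condition **h3** says that $\lim_{t\downarrow0}Q(t)<1$, so $\rho>0$ and $r>0$. Moreover, **h3** implies **h3′**, and $Q\ge q$ implies $r\le r_*$. Thus Theorem 2 applies to $x_0$. Inequality (9) keeps the iterates in $C\cap B(x_*,r)$ and gives both (6) and the convergence to $x_*$. Inequality (10) gives (7). □

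## 4 Final remark

The local convergence theorem of [5] follows from one comparison between the inexact projection inequality and the stationarity condition. The factors $d$ and $(1+\sqrt2)(f'+1+\kappa)+1$, which distinguish Theorem 1 from Theorem 2, come from estimating the step and the projection separately and can be dropped. We do not claim that **h3′** or the radius $r_*$ is optimal when $\bar\theta>0$. The globalized method of [5, Section 4] is a separate result and is not treated here.
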